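\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newcommand{\pp}[1]{\vspace{6pt}\noindent\textbf{#1}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Every Component Counts: A Tight Worst-Case Hierarchy\\ for Mixtures of Resource-Bounded GFlowNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several recent methods counter mode collapse by training a mixture of GFlowNets. Every mixture has the same output law as some single Markov policy, so it has been unclear whether a few extra components can do anything that a larger network cannot. We show that they can, and we determine what each one buys in the worst case. For every fixed $K$, we construct targets on $m$-element subsets of a ground set of size $\mathrm{poly}(m)$ that a stratified mixture of $K$ efficient GFlowNets samples exactly. On these targets, every resource-bounded mixture of $K'<K$ GFlowNets gives probability $2^{-m^{\Omega(1)}}$ to a set of target mass at least $1-K'/K-o(1)$. This fraction is optimal. The bound covers every generation order and every path-dependent policy with $K'$ memory states.

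We prove it for three resource bounds. It holds unconditionally for policies that read the state through an additive embedding of $m^{1/4}$ bits, with a polynomial-time reward. Assuming subexponentially secure one-way functions, it holds for all circuits of size $2^{m^{\alpha}}$, for some $\alpha>0$, with a reward that need not be efficient. Assuming subexponentially secure encryption of Cramer--Shoup type, it holds on average for all training algorithms of that cost with black-box access to a polynomial-time reward.
\end{abstract}

\section{Introduction}

Consider the task of drawing a subset of a large ground set with probability proportional to a reward $R$. A GFlowNet \cite{bengio21,foundations} adds one element at a time, following a policy that sees only the current subset. Trained GFlowNets often miss part of the target, and a common remedy is to train several and mix them \cite{boosted,hcg,mog}. Da Silva, Souza and Lahlou \cite{source} give a general framework for such mixtures. They also introduce stratum-conditioned (SC) GFlowNets, in which each component samples one stratum of an additive statistic, and they report large gains from as few as three components. They ask why one should learn a mixture, and how many components it should have.

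Two facts suggest that a small mixture can only help with optimization. First, every flow is equivalent to a Markovian one \cite{foundations}, so some single policy reproduces the mixture. That policy may be hard to compute, but a single GFlowNet does not have to follow the mixture's trajectories. Second, the order of generation can serve as memory. For instance, a policy that fills $m$ positions cyclically, starting from position $k$, can read $k$ from every nonempty unfinished state. When $j$ positions remain, the choice of which ones remain holds $\log\binom mj$ bits. Merging two components appears to require only one of these bits.

We show that this one bit can be unavailable, and that its absence forces mode collapse. Our components use almost exactly all the memory that the order provides, over a long stretch of steps. At each step they draw a fresh element from a set that depends on the component and on the whole state. A counting argument shows that a sampler with $K'$ memory states knows this set for only a $K'/K$ fraction of the target, whichever order it uses. For the rest it must guess. It has no room to record a successful guess, so it must guess again and again.

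Our contributions are the following.
\begin{enumerate}[leftmargin=14pt]
\item We prove an unconditional hierarchy for policies with a narrow additive first layer and arbitrary later layers. The reward is efficient, and the $K$-component mixture satisfies the balance condition of \cite{source} exactly (Theorem~\ref{thm:width}).
\item Assuming subexponentially secure one-way functions, we prove the same hierarchy against every architecture of size $2^{m^\alpha}$. In particular, two polynomial-size GFlowNets sample a target exactly while every single GFlowNet of that size misses about half of it (Theorem~\ref{thm:size}).
\item Under a public-key assumption, we give polynomial-time rewards for which no black-box training algorithm of cost $2^{m^\alpha}$ avoids this collapse, even if it is handed the exact mixture (Theorem~\ref{thm:learn}).
\end{enumerate}
These are asymptotic worst-case results. The targets are built for the proof, and their ground set is polynomially larger than $m$.

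\section{Preliminaries}

\pp{Definitions.} Logarithms are in base $2$. In the \emph{set-generation} state graph, the states are the subsets of a ground set with at most $m$ elements, and a transition adds one element. Our ground set has the form $[m]\times\Sigma$, and we call the first coordinate the \emph{position}. A \emph{partial word} is a state $s$ with at most one element at each position. We write $M(s)$ for its set of missing positions and call $|M(s)|$ its \emph{level}. A \emph{word} is a partial word of level $0$. Our targets $\pi\propto R$ are supported on words.

\pp{GFlowNets and their mixtures.} A mixture draws an index $k\in[K]$ and then follows a Markov forward policy $p_F^{(k)}$ from the empty set. We call it an \emph{SC mixture} if component $k$ samples $\pi$ conditioned on the stratum $\mathcal X_k=\{\psi=k\}$, where $\psi$ is a sum of weights of the elements, taken here modulo an integer. It satisfies \emph{mixed trajectory balance} \cite{source,tb} if there are constants $Z_k$ and Markov backward policies $p_B^{(k)}$ with
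\[
Z_k\,p_F^{(k)}(\tau)=R(s)\,\mathbf 1[s\in\mathcal X_k]\,p_B^{(k)}(\tau\mid s)
\]
for every complete trajectory $\tau$ ending at $s$. Our lower bounds apply to a larger class of samplers.

\begin{definition}[Memory, size and width]
A \emph{sampler with $K'$ memory states} is a Markov chain on \emph{configurations} $z=(s,\mu)$ with $\mu\in[K']$. It starts at $s=\emptyset$ with a random $\mu$. Each step adds an element to $s$ and may overwrite $\mu$. We denote the law of the final set by $\nu$.

The sampler has \emph{size} $S$ if a Boolean circuit of size $S$ outputs its transition probabilities as rational numbers. It has \emph{width} $\beta$ if, at a partial word $s$, the law of the added element and the new memory depends on $s$ only through $M(s)$ and $\phi(s)=\sum_{y\in s}\phi(y)$. Here $\phi$ takes values in an abelian group of order at most $2^\beta$.
\end{definition}

A mixture of $K'$ GFlowNets is the case in which $\mu$ never changes. Its backward policies, responsibilities and training objective are unrestricted. A network whose first layer is a linear map with $v$ outputs and $b$-bit integer weights has width $O(v(b+\log m))$, whatever its later layers compute. Any-order generation of sequences, one token per step, is the case in which all visited states are partial words.

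\pp{Cryptographic assumptions.} Theorem~\ref{thm:width} uses neither of the following.

\begin{assumption}\label{as:owf}
There is a one-way function that is subexponentially secure against circuits.
\end{assumption}

We use it through the generator of \cite{hill} and the commitment scheme of \cite{naor}, with the first message fixed. After rescaling the security parameter, these give a constant $C_0\ge1$ and, for all large $\lambda$, a circuit of size $\lambda^{C_0}$ that maps a $\lambda$-bit message and random coins to a \emph{commitment}. The commitment determines the message, and circuits of size $2^\lambda$ distinguish commitments to two given messages with advantage at most $2^{-\lambda}$.

\begin{assumption}\label{as:pke}
There is a public-key encryption scheme for $\lambda$-bit messages, running in time $\lambda^{C_0}$, against which non-adaptive chosen-ciphertext attacks of size $2^\lambda$ have advantage at most $2^{-\lambda}$. Its coins are a uniform integer from a public interval. Encryption is injective in the message and coins, and decryption is correct on its range and rejects all other strings.
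\end{assumption}

The variant CS1b of Cramer and Shoup \cite{cs} has this form, given subexponential hardness of decisional Diffie--Hellman and subexponential security of its hash function.

\section{A Hierarchy of Mixtures}\label{sec:results}

Throughout, $C$ and $L_0$ are large absolute constants, $m$ is a power of $16$, and $1\le K'<K\le\sqrt m$.

\begin{definition}[Collapse]
A sampler with $K'$ memory states \emph{$L$-collapses} on $\pi$ if there is a set $\cU$ of words with
\begin{equation}\label{eq:collapse}
\pi(\cU)\ \ge\ 1-\bigl(1+CL^{-1/2}\bigr)\frac{K'}{K}
\qquad\text{and}\qquad
\nu(\cU)\ \le\ 2^{-L/2}.
\end{equation}
\end{definition}

In all three theorems the ground set has $2m^{23/4}$ elements, each stratum has mass $1/K$, and the target does not depend on $K'$.

\begin{theorem}[Narrow policies]\label{thm:width}
Let $L\ge L_0$ be an integer with $m\ge(40L^5)^{30}$. There is a $\{0,1\}$-valued reward, computable in time $\mathrm{poly}(m)$, with the following properties.
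\begin{enumerate}[leftmargin=18pt]
\item An SC mixture with $K$ components, size $\mathrm{poly}(m)$ and width $O(L^5\log m)$ samples $\pi$ exactly. It satisfies mixed trajectory balance with polynomial-time backward policies.
\item Every sampler with $K'$ memory states and width $m^{1/4}$, of any size, $L$-collapses on $\pi$.
\end{enumerate}
\end{theorem}

Taking $L=\lceil\log^2m\rceil$ separates polylogarithmic width from width $m^{1/4}$. Taking $L$ to be a small power of $m$ gives $\nu(\cU)\le2^{-m^{\Omega(1)}}$.

\begin{theorem}[Arbitrary architectures]\label{thm:size}
Under Assumption~\ref{as:owf}, there is $\alpha>0$ such that, for all large $m$, some target $\pi$ has the following properties. An SC mixture with $K$ components and size $\mathrm{poly}(m)$ samples $\pi$ exactly. Every sampler with $K'$ memory states and size $2^{m^\alpha}$ $\lfloor m^\alpha\rfloor$-collapses on $\pi$.
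\end{theorem}

Theorem~\ref{thm:size} does not provide an efficient reward. The next result does, and it restricts the training algorithm instead.

\begin{theorem}[Arbitrary training algorithms]\label{thm:learn}
Under Assumption~\ref{as:pke}, there is $\alpha>0$ such that, for all large $m$, a randomized $\mathrm{poly}(m)$-time procedure outputs a circuit for a $\{0,1\}$-valued reward $R$ and an exact SC mixture with $K$ components, with the following property. Let an algorithm of size $2^{m^\alpha}$ receive the mixture's forward policies, query $R$ as a black box, and output a circuit for a sampler with $K'$ memory states. Then there is a set $\cU$ for which, with $L=\lfloor m^\alpha\rfloor$, the second bound in \eqref{eq:collapse} always holds and the first holds in expectation over the reward and the training.
\end{theorem}

\begin{remark}[Optimality and consequences]
Fix $K$ and let $L\to\infty$. By \eqref{eq:collapse}, the total variation error is at least $1-K'/K-o(1)$. Keeping $K'$ of the $K$ components gives error exactly $1-K'/K$, so the bound is tight. Also, $\mathrm{KL}(\pi\|\nu)\ge\pi(\cU)L/2-1=\Omega(L)$. Finally, any procedure that draws $2^{L/4}$ samples from $\nu$ and returns one of them lands in $\cU$ with probability at most $2^{-L/4}$. Rejection sampling and importance resampling with that budget therefore do not repair the collapse.
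\end{remark}

\begin{remark}[Why exact balance appears only in Theorem~\ref{thm:width}]
Under exact balance, the flow of component $k$ through $s$ is $Z_kp_F^{(k)}(\tau)/p_B^{(k)}(\tau\mid s)$, for any path $\tau$ to $s$ with positive backward probability. Averaging the $K$ policies with these flows as weights gives a single policy with the same output law \cite{sculpting,routing}. So a balanced mixture with efficient backward policies can be merged at polynomial cost, and a separation for such mixtures must restrict the architecture.
\end{remark}

\section{A Target That Exhausts the Generation Order}\label{sec:target}

Fix an integer $L\ge L_0$ and put
\[
N=L^5,\quad T=40N,\quad B=m^{3/4},\quad p=m^4,\quad q=pB,\quad \varepsilon=m^{-1/4},\quad d=m-\sqrt m .
\]
We assume $m\ge T^{30}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A symbol in $\Sigma$ consists of a \emph{bit} and a \emph{pad}. A pad consists of a \emph{nonce} in the field $\mathbb F_p$ and a \emph{tag} in $\mathbb Z_B$, so there are $q$ pads. We write a word as $(c,x)$, where $c$ lists its bits and $x$ its pads. Let $D=[d]$. The remaining positions are split into $\sqrt m/4$ \emph{scratch pairs} and $\sqrt m/2$ \emph{envelope positions}.

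\subsection{Keys and valid pads}

Fix distinct $\omega_1,\dots,\omega_m\in\mathbb F_p$. For $k\in[K]$ and a partial word $s$ of level at most $T$ with nonces $\xi_i$, define the \emph{key}
\[
\kappa(k,s)=\Bigl(k,\ M(s),\ \bigl(\textstyle\sum_{i\notin M(s)}\xi_i\,\omega_i^{\,r}\bigr)_{0\le r<T}\Bigr).
\]
A key does not depend on bits or tags. It has at most $6T\log m$ bits, so we can encode it injectively as a polynomial $f_\kappa$ of degree less than $3T$ over $\mathbb F_{m^2}$. Identify a nonce with a pair $(\xi',\xi'')\in\mathbb F_{m^2}^2$. Let $V(\kappa)$ be the set of pads whose tag equals the first $\log B$ bits of $\xi'f_\kappa(\xi'')$. Thus $|V(\kappa)|=p$.

\begin{lemma}[Keys]\label{lem:keys}
(i) Two partial words with the same missing set have different keys if their nonces differ in at least one and at most $T$ positions. (ii) If $\kappa\ne\kappa'$, then $|V(\kappa)\cap V(\kappa')|\le2p/B$.
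\end{lemma}

For a nonempty $A\subseteq D$, let $\sel(A)$ be its $r$th smallest element, where $r\in[|A|]$ and $r\equiv\sum_{a\in A}a\pmod{|A|}$. A \emph{label} is a pair $\Lambda=(k,J)$ with $k\in[K]$ and $J$ a $T$-element subset of $D$. It defines
\[
J_T=J,\qquad a_t=\sel(J_t),\qquad J_{t-1}=J_t\setminus\{a_t\}\qquad(t=T,\dots,1).
\]
We say that $a_t$ has \emph{index} $t$ and that positions outside $J$ have index $\infty$. Let $x^{(t)}$ be $x$ with $J_t$ erased, that is, its restriction to indices above $t$. We call $x$ \emph{valid} for $\Lambda$ if its tags sum to $k$ modulo $B$ and
\[
x_{a_t}\in V\bigl(\kappa(k,x^{(t)})\bigr)\qquad\text{for }2\le t\le T .
\]
Under $\PP$, the label is uniform and $x$ is a uniform valid vector. Equivalently, the pads outside $J$ are uniform, and then each of $x_{a_T},\dots,x_{a_1}$ is uniform on a set of size $p$ determined by the earlier pads.

\subsection{Envelopes and the exact mixture}\label{sec:mixture}

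The bits of a word record its label in a form that the sampler cannot read. An \emph{envelope} $\Env(\Lambda)$ is a random string $c\in\{0,1\}^m$. It consists of $T+1$ independent blocks in the envelope positions, each of which determines $\Lambda$, and it is zero elsewhere. To generate it one draws at most $\sqrt m/4$ binary coins. Each bit is then either a function of $\Lambda$ and the coins, or a fresh uniform bit. The three theorems use three envelopes, given in Section~\ref{sec:finish}.

The target $\pi$ is the law of $(c,x)$, where $(\Lambda,x)\sim\PP$ and $c\sim\Env(\Lambda)$ is independent of $x$ given $\Lambda$. The statistic $\psi$ is the sum of the tags modulo $B$. Component $k$ runs in five phases, and it uses uniform pads in the first four.
\begin{enumerate}[leftmargin=18pt]
\item Fill uniformly random positions of $D$ until $T$ of them remain. These form $J$.
\item Fill one position of each scratch pair in turn. The choices record the coins.
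\item Fill the envelope positions from left to right with the bits of $\Env(k,J)$.
\item Fill the other scratch positions from left to right. This erases the record of the coins.
\item While $s$ has level at least $2$, fill $\sel(M(s))$ with a uniform pad from $V(\kappa(k,s))$. Fill the last position with a uniform nonce and the tag that makes $\psi=k$.
\end{enumerate}
The level determines the phase. In phases 2 and 3, $M(s)$ determines $J$ and the coins drawn so far. So this is a Markov policy, and it samples $\pi(\cdot\mid\psi=k)$ exactly. It has polynomial size when the envelope is efficient. Besides $M(s)$, it reads only the $T$ sums in the key and the sum of the tags, so its width is at most $5T\log m$.

\section{Why Fewer Components Collapse}\label{sec:lower}

\subsection{Two properties of the target}

Call a valid pair $(\Lambda,x)$ \emph{rigid} if the following holds for all integers $r\ge1$ and $t$ with $10r<t\le T$. Every valid $x'$ that differs from $x$ in at most $r$ positions of index above $t-10r$ has the same nonces as $x$ at all positions of index above $t$.

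\begin{lemma}[Rigidity]\label{lem:rigid}
$\PP[(\Lambda,x)\text{ is not rigid}]=O(T/m)$.
\end{lemma}

The next lemma says that in phase 5 the component, the missing set and the visible pads are almost uniform and independent. In this sense no memory is left over.

\begin{lemma}[Flatness]\label{lem:flat}
There is an event $\mathcal F$ with $\PP[\mathcal F]\ge1-m^{-T}$ such that the following holds. For all $t\in[T]$, $k_0\in[K]$, sets $A'\subseteq A$ with $|A|=t$, and pads $\bar x$ on $([m]\setminus A)\cup A'$,
\[
\PP\bigl[\mathcal F,\ k=k_0,\ J_t=A,\ x\text{ extends }\bar x\bigr]\ \le\ \frac{1+O(1/T)}{K\binom mt\,q^{m-t}\,p^{|A'|}} .
\]
\end{lemma}

\subsection{Probing a sampler}

Fix a sampler with $K'$ memory states. Whenever it picks an occupied position, let it instead fill the first missing position with a default symbol. This does not decrease the probability of any word. It preserves width and increases size at most polynomially, so we may assume that the sampler visits only partial words.

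The sampler may fill positions in any order. To measure what it knows, we inspect its future output in the order of the label.

\pp{Nodes.} For a configuration $z=(s,\mu)$, let $Q_z$ be the law of the final pads on $M(s)$ when the sampler is run from $z$. A \emph{node} consists of $z$, distinct missing positions $b_1,\dots,b_{i+1}$, and pads for the first $i$ of them. Its law $Q$ is the conditional law under $Q_z$ of the pad at $b_{i+1}$ given those pads. If the condition has probability zero, $Q$ is uniform. Let $\cL$ be the set of pads with $Q$-probability at most $m^{5/4}/q$. The node \emph{names} a key $\kappa$ if
\[
Q\bigl(\cL\cap V(\kappa)\bigr)>\tfrac12Q(\cL)+\varepsilon .
\]
These definitions do not involve the label.

\pp{Probes.} Now fix a label $\Lambda$, and let $z$ have level $j\in I:=\{N+1,\dots,2N\}$. If its pads have no rigid valid extension, then $z$ has no probes. Otherwise, let the \emph{cutoff} $t^*\in[T]$ be the least number such that all valid extensions have the same nonces at indices above $t^*$. It exists by rigidity with $r=j$ and $t=T$. We call the missing positions of index above $t^*$, and their common nonces, \emph{pinned}.

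The \emph{probes} of $z$ are the missing positions with index in $[2,t^*]$, in decreasing order of index, followed by the pinned positions in increasing order of position. Given final pads $x$, each probe has a node, formed from the earlier probes and their pads. It also has an \emph{expected set}.
\begin{itemize}[leftmargin=14pt]
\item For an unpinned probe $a_t$, the expected set is $V(\kappa)$. The \emph{expected key} $\kappa$ has component $k$ and missing set $J_t$, and its sums are computed from the visible, previously probed and pinned nonces of index above $t$.
\item For a pinned probe, the expected set consists of the $B$ pads that carry the pinned nonce.
\end{itemize}
A probe is \emph{wrong} if its pad lies outside the expected set. Otherwise, it is \emph{named} if it is unpinned and its node names the expected key. Each remaining probe is \emph{lucky} if its pad lies in $\cL$, and \emph{heavy} if not. When $x$ is valid, the expected key at $a_t$ is $\kappa(k,x^{(t)})$ and no probe is wrong.

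Informally, a heavy pad was stored in advance, a named pad was produced with the right key, and a lucky pad was guessed.

\begin{lemma}[Nodes]\label{lem:node}
A node names at most one key, and at most $qm^{-5/4}$ pads lie outside $\cL$. At the node of any probe, $Q(\text{lucky})\le Q(\text{wrong})+2\varepsilon$.
\end{lemma}

\subsection{Counting and guessing}

Let $(\Lambda,x)$ be rigid and let $c$ be any bit string. For $\mu\in[K']$ and $M\subseteq[m]$ with $|M|\in I$, let $z_{M,\mu}$ be the word $(c,x)$ with $M$ erased, together with memory $\mu$. Classify its probes on $x$. We call $z_{M,\mu}$
\begin{itemize}[leftmargin=14pt]
\item \emph{tight} if it has a named probe and the first one, $a_t$, satisfies $|M\triangle J_t|\le10L$;
\item \emph{stray} if it is not tight and has at most $L$ lucky probes;
\item \emph{informed} if it has a probe that is not heavy and the first such probe is named.
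\end{itemize}
If $(\Lambda,x)$ is not rigid, no configuration has any of these properties.

\begin{lemma}[Counting]\label{lem:count}
For every fixed string $c$, memory $\mu$ and level $j\in I$,
\[
\sum_{|M|=j}\PP[z_{M,\mu}\text{ is informed}]\le\frac{1+O(1/T)}{K}
\qquad\text{and}\qquad
\sum_{|M|=j}\PP[z_{M,\mu}\text{ is stray}]\le3m^{-L/2}.
\]
\end{lemma}

Define the score
\[
\Gamma(\Lambda,x,c)=\#\{(M,\mu):z_{M,\mu}\text{ is stray}\}+\frac{\#\{(M,\mu):z_{M,\mu}\text{ is informed}\}}{(1-L^{-1/2})N}.
\]
Each word $(c,x)$ in the support of $\pi$ has a unique label $\Lambda$. Let $\cU$ be the set of such words for which $(\Lambda,x)$ is rigid and $\Gamma<1$.

\begin{lemma}[Guessing]\label{lem:guess}
For every envelope and every sampler, $\nu(\cU)\le T2^{-L}$.
\end{lemma}

\subsection{Hiding the label}\label{sec:finish}

Lemma~\ref{lem:guess} gives the second bound in \eqref{eq:collapse}. For the first, fix a label $\Lambda_0$ and put
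\[
\Delta=\EE\,\Gamma(\Lambda,x,\Env(\Lambda))-\EE\,\Gamma(\Lambda,x,\Env(\Lambda_0)).
\]
In the second expectation, $c$ is independent of $(\Lambda,x)$, so Lemma~\ref{lem:count} applies. Markov's inequality and Lemma~\ref{lem:rigid} give
\begin{equation}\label{eq:mass}
1-\pi(\cU)\le O\Bigl(\frac Tm\Bigr)+3NK'm^{-L/2}+\frac{1+O(1/T)}{1-L^{-1/2}}\cdot\frac{K'}{K}+\Delta
\le\bigl(1+O(L^{-1/2})\bigr)\frac{K'}{K}+\Delta .
\end{equation}
The score is a sum of at most $2K'm^{2N}\le m^{T/10}$ terms. Each lies in $[0,1]$ and depends on $c$ only through one law $Q_{z_{M,\mu}}$. It therefore suffices to show that
\begin{equation}\label{eq:hide}
\text{replacing $\Env(\Lambda)$ by $\Env(\Lambda_0)$ changes the mean of each term by at most $m^{-T}$.}
\end{equation}

For Theorem~\ref{thm:size}, each block of the envelope is a commitment to $\Lambda$. For Theorem~\ref{thm:learn}, it is an encryption of $\Lambda$. For Theorem~\ref{thm:width}, write $\Lambda$ with $2T\log m$ bits, and let $\ell$ be the power of two in $[m^{1/3},2m^{1/3})$. For each bit of $\Lambda$, a block contains a binary table with $48T$ rows of length $\ell$, and one pointer into each row. The table and pointers are uniform, subject to the condition that the XOR of the entries pointed to equals that bit. Appendix~\ref{app:thms} verifies \eqref{eq:hide} and the remaining claims in each case.

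\section{Conclusions}

On the set-generation graph, the number of components is a resource that width cannot replace up to $m^{1/4}$ bits. Under cryptographic assumptions, network size and training time cannot replace it up to $2^{m^\alpha}$ either. On our targets, each missing component costs one stratum's worth of mass, which the sampler then almost never visits. These results do not explain the faster training observed on benchmarks. We do not know whether the hierarchy persists for any-order generation over a constant-size alphabet, or for general circuits that may call the reward while sampling.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:keys}}

Any $T$ columns of the Vandermonde matrix $(\omega_i^r)$ are linearly independent, which gives (i). For (ii), draw a uniform nonce. We have $f_\kappa(\xi'')=f_{\kappa'}(\xi'')$ with probability at most $3T/m^2\le1/B$. Otherwise $\xi'(f_\kappa-f_{\kappa'})(\xi'')$ is uniform. Taking the first $\log B$ bits is $\mathbb F_2$-linear, so the two tags then agree with probability $1/B$. \qed

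\subsection{Proof of Lemma~\ref{lem:rigid}}

Fix $\Lambda$, $r$ and $t$. Also fix a pattern of at most $r$ positions of index above $t-10r$, with new pads for them. There are at most $(2mq)^r$ patterns. On indices above $t-10r$, let $x'$ be $x$ modified by the pattern.

Condition on $x^{(t)}$, and suppose that the pattern changes one of its nonces. By Lemma~\ref{lem:keys}(i), $x^{(t')}$ and $x'^{(t')}$ have different keys for every $t'\in(t-10r,t]$. All these $t'$ are at least $2$, and for at least $9r$ of them the position $a_{t'}$ is unmodified. For such a $t'$, given $x^{(t')}$, the pad $x_{a_{t'}}$ is uniform on $V(\kappa(k,x^{(t')}))$. By Lemma~\ref{lem:keys}(ii), it meets the constraint for $x'$ with probability at most $2/B$. So rigidity fails at $(r,t)$ with probability at most
\[
(2mq)^r(2/B)^{9r}=(1024/m)^r .
\]
Summing over $r\ge1$ and $t\le T$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

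We ignore bits in this proof. Let $2\le t\le T$, and let $s$ have missing set $A\subseteq D$ with $|A|=t-1$. Write $s-a$ for $s$ with position $a$ erased. For $a\in D\setminus A$, call $(k,s-a)$ a \emph{parent} of $(k,s)$ if $\sel(A\cup\{a\})=a$ and $s_a\in V(\kappa(k,s-a))$.

The elements $a$ that would be $r$th smallest in $A\cup\{a\}$ form an interval, and within it the first condition fixes $a$ modulo $t$. Hence at most $d/t+t$ elements meet that condition. Keys do not depend on tags. So, for fixed nonces and uniform tags, the number of parents is binomial with mean at most
\[
\frac{d/t+t}{B}\le\Bigl(1+\frac{1}{2T^2}\Bigr)\frac{d}{tB}.
\]
Call $(k,s)$ \emph{crowded} if it has more than $(1+T^{-2})d/(tB)$ parents. By Chernoff's bound, under uniform pads this has probability at most $\exp(-\Omega(m^{1/4}/T^5))\le\exp(-\Omega(Tm^{1/20}))$.

Call $(k,s)$ \emph{regular} if erasing zero or more further positions of $D$ never gives a crowded pair of level in $[1,T-1]$. Let $\mathcal F$ be the event that $(k,x)$ is regular. Given $\Lambda$, the density of $x$ with respect to the uniform law is at most $B^T$. A union bound over erased sets gives
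\[
1-\PP[\mathcal F]\le B^Tm^T\exp(-\Omega(Tm^{1/20}))\le m^{-T}.
\]

Let $P_t$ be the largest probability with which $(k,x^{(t)})$ equals a given regular pair. Then $P_T\le1/(K\binom dTq^{m-T})$. A pair is reached only from its parents, from each with probability $1/p$, and the parents of a regular pair are regular. Hence $P_{t-1}\le(1+T^{-2})\frac{d}{tq}P_t$. Using $T!\binom dT\ge(d-T)^T$ and $t!\le m^t/\binom mt$, we get
\[
P_t\le(1+T^{-2})^T\Bigl(\frac{m}{d-T}\Bigr)^T\frac{1}{K\binom mtq^{m-t}}=\frac{1+O(1/T)}{K\binom mtq^{m-t}} .
\]
On $\mathcal F$, the pair $(k,x^{(t)})$ is regular. Each later pad takes any given value with conditional probability at most $1/p$, which gives the factor $p^{-|A'|}$. \qed

\subsection{Proof of Lemma~\ref{lem:node}}

The bound on the number of pads outside $\cL$ is immediate. For distinct keys, Lemma~\ref{lem:keys}(ii) gives
\[
Q(\cL\cap V(\kappa))+Q(\cL\cap V(\kappa'))\le Q(\cL)+\frac{m^{5/4}}{q}\cdot\frac{2p}{B}=Q(\cL)+2\varepsilon,
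\]
so the node cannot name both.

Consider an unpinned probe with expected key $\kappa$. If its node names $\kappa$, the probe cannot be lucky. Otherwise,
\[
Q(\text{lucky})=Q(\cL\cap V(\kappa))\le Q(\cL\setminus V(\kappa))+2\varepsilon\le Q(\text{wrong})+2\varepsilon .
\]
For a pinned probe, $Q(\text{lucky})\le Bm^{5/4}/q\le2\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

The complement of $\mathcal F$ contributes at most $m^{j-T}\le m^{-T/2}$ to either sum, so we work on $\mathcal F$. Put $\theta=m^{-1/5}$, and note that $2Tm^{-1/4}\le\theta$. Since $c$ and $\mu$ are fixed, $Q_{z_{M,\mu}}$ is determined by $M$ and the pads outside $M$.

\pp{Configurations with a named probe.} Suppose that the first named probe is $a_t$ and that $i$ probes precede it, of which at most $f$ are lucky. Suppose also that $e$ positions are pinned, and let $u=|J_t\setminus M|$. The set $M\setminus J_t$ consists of the $i$ earlier probes and the pinned positions. Therefore
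\[
t=j-i-e+u\qquad\text{and}\qquad r:=|M\triangle J_t|=i+e+u .
\]
For fixed $(i,e,u)$, we enumerate the outcomes of this kind.
\begin{itemize}[leftmargin=14pt]
\item There are $\binom mj$ sets $M$, and $q^{m-j}$ choices of pads outside $M$.
\item There are at most $T^{i+1}$ choices for the first $i+1$ probes. If $r=0$ there is only one, because then $M=J_t$ and $a_t=\sel(M)$.
\item There are at most $2^i$ choices for which earlier probes are heavy. Choosing their pads in order, Lemma~\ref{lem:node} leaves at most $q^im^{-5(i-f)/4}$ possibilities for the $i$ pads.
\item The node of the next probe is now fixed, and it names at most one key. This must be $\kappa(k,x^{(t)})$, so it determines $k$, $J_t$ and the set of pinned positions. By Lemma~\ref{lem:keys}(i), it also determines their nonces. There are $B^e$ choices for their tags.
\end{itemize}
Each outcome fixes $k$, $J_t$ and the pads on $([m]\setminus J_t)\cup(J_t\setminus M)$, so Lemma~\ref{lem:flat} bounds its probability with $|A'|=u$. We have
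\[
\binom mj\Big/\binom mt\le m^{i+e}\Bigl(\frac{2T}{m}\Bigr)^u
\qquad\text{and}\qquad
\frac{q^{m-j+i}B^e}{q^{m-t}p^u}=\frac{B^u}{p^e}.
\]
So the total contribution of $(i,e,u)$ is at most
\begin{equation}\label{eq:class}
\frac{1+O(1/T)}{K}\;T\,\bigl(2Tm^{-1/4}\bigr)^{i+u}\,m^{-3e}\,m^{5f/4}\ \le\ \frac{1+O(1/T)}{K}\;T\,\theta^r\,m^{5f/4},
\end{equation}
and the factor $T$ can be dropped when $r=0$. At most $(r+1)^2$ triples have a given sum $r$.

For informed configurations, take $f=0$. The term $r=0$ contributes $(1+O(1/T))/K$, and the other terms contribute $O(T\theta/K)=O(1/(TK))$. This proves the first bound.

For stray configurations with a named probe, take $f=L$ and sum \eqref{eq:class} over $r>10L$. The result is $O(L^2Tm^{-3L/4})\le m^{-L/2}$.

\pp{Stray configurations without a named probe.} Every missing position other than $a_1$ is a probe, so there are at least $j-1$ probes. All but at most $L$ of the first $j-1$ are heavy. Lemma~\ref{lem:flat} with $t=1$ and $A'=A$, summed over $k_0$ and $A$, gives $\PP[\mathcal F,\ x=\bar x]\le2Bq^{-m}$ for every $\bar x$. Enumerating $M$, these probes and the heavy ones as before bounds the contribution by
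\[
m^j\,T^j\,2^j\cdot2B\,m^{-5(j-1-L)/4}\le2B\,\theta^j\,m^{5(L+1)/4}\le m^{-L/2},
\]
because $j>L^5$. Adding the three contributions proves the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:guess}}

Let $z_j$ be the sampler's configuration at level $j$, and let $M_j$ be its missing set. At level $T$, at least one of the $T+1$ blocks is complete. So $z_T$ is consistent with at most one label $\Lambda$, and if there is none the run cannot end in $\cU$. Condition on $z_T$, and classify all probes using this $\Lambda$ and the final pads. By the Markov property, given the run up to $z_j$, the final pads on $M_j$ have law $Q_{z_j}$.

\pp{Step 1: no level has many lucky probes.} Fix $j\in I$ and reveal the probes of $z_j$ in order. Start with weight $1$, double it at each lucky probe, and set it to $0$ at a wrong probe. By Lemma~\ref{lem:node}, the final weight has mean at most $(1+2\varepsilon)^T\le2$. A run that ends in $\cU$ has no wrong probe. Hence the probability that the run ends in $\cU$ and some $z_j$ with $j\in I$ has more than $L$ lucky probes is at most $2N2^{-L}$.

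Let $\mathcal E$ be the event that the run ends in $\cU$ and there is no such level. On $\mathcal E$ we have $\Gamma<1$. So no $z_j$ is stray, and thus every $z_j$ with $j\in I$ is tight. Moreover, more than $L^{-1/2}N$ of them are not informed.

\pp{Step 2: a test on short windows.} Put $w=L^3$ and $I'=\{N+w+1,\dots,2N\}$. For $j\in I'$, let $W_j$ be the set of positions with index in $[j-10L,\,j+100L]$. Take the longest initial segment of the probes of $z_j$ that lies in $W_j$. Let $O_j$ be the type of the first probe in this segment that is not heavy, or ``none'' if there is no such probe. Call $j$ \emph{delayed} if some position of $W_j$ is still missing at level $j-w$. Define
\[
Y_j=\begin{cases}
1/2&\text{if $j$ is delayed or $O_j$ is wrong},\\
3/2&\text{if $j$ is not delayed and $O_j$ is lucky},\\
1&\text{otherwise.}
\end{cases}
\]
If $j$ is not delayed, all pads in $W_j$ are visible at level $j-w$. So $Y_j$ is a function of $z_j$ and $z_{j-w}$. In all cases,
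\[
Y_j\le1+\tfrac12\bigl(\mathbf 1[O_j\text{ is lucky}]-\mathbf 1[O_j\text{ is wrong}]\bigr).
\]
Apply Lemma~\ref{lem:node} to each probe of the segment, on the event that all earlier probes are heavy. There are at most $T$ probes, so the conditional mean of $Y_j$ given the run up to $z_j$ is at most $1+\varepsilon T$.

Consequently, the product of the $Y_j$ over one residue class modulo $w$ has mean at most $(1+\varepsilon T)^T\le2$. By Markov's inequality and a union bound over the classes,
\begin{equation}\label{eq:test}
\Pr\Bigl[\sum_{j\in I'}\log Y_j\ge Lw\Bigr]\le2w2^{-L}.
\end{equation}

\pp{Step 3: every run in $\mathcal E$ triggers the test.} Let $j\in I$, and let $a_t$ be the first named probe of $z_j$. Tightness gives $|j-t|\le10L$ and
\begin{equation}\label{eq:late}
|M_j\setminus J_j|\le10L .
\end{equation}
Indeed, if $t\le j$ then $M_j\setminus J_j\subseteq M_j\setminus J_t$. If $t>j$ then $|M_j\setminus J_j|=|J_j\setminus M_j|\le|J_t\setminus M_j|$.

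By \eqref{eq:late}, every valid extension of the pads of $z_j$ differs from the final pads in at most $10L$ positions of index above $j$. Rigidity, with parameters $10L$ and $j+100L$, shows that the cutoff of $z_j$ is at most $j+100L$. So for $j\in I'$, all probes up to $a_t$ lie in $W_j$. If $z_j$ is not informed, it follows that $O_j$ is lucky.

Next we count delayed levels. Suppose that $j\in I'$ is delayed by a position $a\in W_j$. Then $a\in M_{j'}\setminus J_{j'}$ for all $j'$ with $j-w\le j'<j-10L$. These are at least $w/2$ levels, all in $I$. By \eqref{eq:late}, at most $20LN/w$ positions can behave in this way. Each lies in $W_j$ for at most $111L$ values of $j$. So at most $2220L^2N/w=2220L^4$ levels are delayed.

No $O_j$ is wrong on $\mathcal E$, and $\log(3/2)>1/2$. Hence, for $L\ge L_0$,
\[
\sum_{j\in I'}\log Y_j\ge\tfrac12\bigl(L^{9/2}-L^3-2220L^4\bigr)-2220L^4\ge L^4=Lw .
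\]
Step 1 and \eqref{eq:test} now give $\nu(\cU)\le2(N+w)2^{-L}\le T2^{-L}$. \qed

\subsection{Proofs of Theorems~\ref{thm:width}, \ref{thm:size} and~\ref{thm:learn}}\label{app:thms}

In each case, Section~\ref{sec:mixture} gives the exact mixture, and collapse follows from Lemma~\ref{lem:guess}, \eqref{eq:mass} and \eqref{eq:hide}.

\pp{Theorem~\ref{thm:width}.} The coins are the pointers and, in each table, all but one of the entries pointed to. The other table entries not pointed to are fresh uniform bits. The envelope and the coins have length $O(T^3m^{1/3}\log m)=o(\sqrt m)$, so they fit. The target is uniform on its support. We let $R$ be the indicator of that support, which is computed by following the pointers and checking validity.

A complete envelope reveals the label and the coins. So a polynomial-time Markov backward policy can undo phases 5, 4, 3 and 2 deterministically, and phase 1 in uniformly random order. Component $k$ reaches each word of its support along exactly these $(d-T)!$ trajectories, with equal probabilities. Hence mixed trajectory balance holds with $Z_k=K^{-1}\sum R$.

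To prove \eqref{eq:hide}, fix $\Lambda$, $x$, $M$ and $\mu$, and write $z_{M,\mu}=(s,\mu)$. Since $\phi$ is additive, $Q_{z_{M,\mu}}$ depends on $c$ only through $\phi(s)$. We pass from $\Env(\Lambda)$ to $\Env(\Lambda_0)$ one table at a time. With all other tables and their pointers fixed, $\phi(s)$ is determined by the pointers of the current table and by a function $g$ of its entries that takes at most $2^{m^{1/4}}$ values.

Let $h_v$ be the indicator of $\{g=v\}$, and let $\sigma_v$ be its mean under a uniform table. Let $P$ be the set of entries pointed to, which is uniform over $\ell^{48T}$ sets of size $48T$. The laws of $(g,P)$ for the two values of the XOR are at total variation distance $\sum_v\EE_P|\widehat{h_v}(P)|$, where $\widehat{h_v}$ is the Walsh--Fourier transform.

Bonami's inequality \cite{bonami} states that $\sum_A\rho^{|A|}\widehat h(A)^2\le\|h\|_{1+\rho}^2$ for $\rho\in[0,1]$. Take $\rho=m^{-1/4}$. By Cauchy--Schwarz and then concavity,
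\[
\sum_v\EE_P|\widehat{h_v}(P)|\le(\rho\ell)^{-24T}\sum_v\sigma_v^{1/(1+\rho)}\le m^{-2T}\bigl(2^{m^{1/4}}\bigr)^{\rho/(1+\rho)}\le2m^{-2T}.
\]
There are $2T(T+1)\log m$ tables, so \eqref{eq:hide} follows. \qed

\pp{Theorem~\ref{thm:size}.} Take $\lambda=\lfloor m^{1/(4C_0)}\rfloor$, $\alpha=1/(400C_0)$ and $L=\lfloor m^\alpha\rfloor$. For large $m$, we have $m\ge T^{30}$ and $(T+1)\lambda^{C_0}\le\sqrt m/4$. Also $T\log m=o(\lambda)$, so a label fits in one message.

Let the sampler have size $S\le2^{m^\alpha}$. Given $(\Lambda,x,c)$, each term of $\Gamma$ is computable by a circuit of size $\mathrm{poly}(S,m^T)=2^{o(\lambda)}$. Indeed, rigidity and the cutoff are found by enumerating $m^{O(T)}$ modifications of $x$. The law $Q_z$ is found by dynamic programming over the at most $K'(2q+1)^T$ configurations that extend $z$.

Replace the $T+1$ commitments one at a time, fixing $(\Lambda,x)$ and the other blocks by averaging. The mean of the term changes by at most $(T+1)2^{-\lambda}\le m^{-T}$, which is \eqref{eq:hide}. \qed

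\pp{Theorem~\ref{thm:learn}.} Use the same parameters and generate a key pair. The mixture needs only the public key. Phase 2 draws each uniform integer one bit at a time, with the correct conditional probabilities. Since encryption is injective, $\pi$ is uniform on its support. The indicator $R$ of that support is computed by decrypting the blocks and checking validity.

We verify \eqref{eq:hide} on average over the keys and the training. An attacker runs the training algorithm and answers its reward queries with the decryption oracle. It then draws $(\Lambda,x)$ and requests a challenge encryption of $\Lambda$ or $\Lambda_0$. It places the challenge in one block, encrypts the other blocks itself, and evaluates a term of $\Gamma$ for the trained sampler. This attack has size $2^{o(\lambda)}$ and makes no query after the challenge. Replacing the blocks one at a time therefore changes the mean of the term by at most $(T+1)2^{-\lambda}\le m^{-T}$.

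Taking expectations in \eqref{eq:mass} gives the first bound in \eqref{eq:collapse}. Lemma~\ref{lem:guess} gives the second for every outcome. \qed

\section{Related works}

The mixture framework and stratum conditioning are due to da Silva, Souza and Lahlou \cite{source}. Their expressivity result concerns continuous random features for message-passing policies. Other finite mixtures are trained by boosting \cite{boosted} or with a learned classifier \cite{hcg,mog}. Without resource bounds, Markov policies reproduce the marginals of all policies \cite{derman,foundations}. Garipov et al.\ \cite{sculpting} and Yoon et al.\ \cite{routing} use this principle to compose GFlowNets. Theorem~\ref{thm:size} shows, under its assumption, that no efficient composition exists in general when only two forward policies are given.

The closest separation in the GFlowNet literature is that of da Silva, Whitammer and Lahlou \cite{path}, who give conditions under which path dependence increases expressivity. Complexity-theoretic limits of left-to-right generation appear in Lin et al.\ \cite{lin}. Yang et al.\ \cite{yang} compare the computational power of generation orders. Arnon et al.\ \cite{arnon} study sequential samplers with restricted private state, including insertion-based ones, where the generation order carries information. We are not aware of an earlier separation between $K$ and $K+1$ components, or memory states, that allows the weaker sampler to choose its own order.

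Several tools are borrowed. The pointer tables come from bounded-storage cryptography \cite{maurer,aumann}, and their analysis follows the hypercontractive method of Gavinsky et al.\ \cite{gavinsky}. Rigidity is a distance property in the spirit of tree codes \cite{schulman}.

\end{document}
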